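# A Data-Rate Theorem for Closed-Loop Vibrational Stabilization of Cluster Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control is normally run in open loop. We determine exactly how much it gains from imperfect measurements. Consider a known Kuramoto network with an invariant cluster pattern, whose intra-cluster edges receive zero-mean vibrations of unrestricted amplitude. Every $\tau$ time units, a single sensor reports which of two oscillators in one cluster leads, through a noisy channel of capacity $C$. We find the supremum of the local exponential synchronization rates that randomized controllers achieve with high probability. The result assumes a reciprocity condition, which holds for symmetric weights, and that the sensed cluster and one of any two linked clusters have at least three nodes. When the errors of all clusters stay coupled, the optimal rate is $(C/\tau-h)/(n-r)$, provided this is positive. Here $n$ and $r$ count oscillators and clusters, and $h$ is the worst-case mean trace of the error dynamics. No other sensor using the same channel does better. For strongly connected linear networks with a Gaussian initial state and one sensor in Gaussian noise, we also find the exact infimum of the steady-state mean-square error.

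## I. Introduction

In cluster synchronization, a network splits into groups whose members move in step. The loss of such patterns accompanies several neurological disorders. Motivated by deep brain stimulation, Qin, Nobili, Bassett, and Pasqualetti [1] proposed restoring them by vibrating the coupling strengths of a Kuramoto network. They gave sufficient conditions and an open-loop design. Their paper ends by asking for a closed-loop version that works with imperfect measurements.

Open-loop vibrations face a hard limit. Because they have zero mean, they can redistribute stability among the modes of a system, but they cannot change the rate at which volumes expand. Feedback can overcome this limit. We ask how much information it needs, and what kind of sensor must supply it.

For the networks treated here, the answer is exact. Each nat of capacity per unit time offsets one unit of trace. One noisy comparison between two oscillators is enough to realize this exchange for all the clusters coupled to theirs. The controller never has to estimate the motion of the clusters relative to one another.

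**Related work.** Stability conditions for Kuramoto clusters appear in [2], and graph conditions for open-loop vibrational control in [1], [3]. Negative trace is the classical criterion for stabilizing a linear system by unconstrained vibrations [4], noise [5], or rotation [6]. Ruan et al. [7] study zero-mean feedback, with additive inputs and exact state measurements.

For additive inputs, data-rate theorems say that the information rate must exceed the sum of the real parts of the *unstable* eigenvalues [8]–[10]. There are analogues for signal-to-noise ratios [11] and for nonlinear sensors [12]. With vibrations, this sum is replaced by the trace.

Our converse uses the volume and entropy counting of [13]–[15]. The main contribution is a controller that attains the resulting bound. Its construction borrows Lie saturation from [16], parameter-robust pulses from [17], noisy bisection from [18]–[20], and linear feedback signaling from [21].

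**Paper contributions.** First, under Assumptions 1 and 2 below, we give a necessary and sufficient condition for local closed-loop vibrational stabilization with one noisy comparator, together with the optimal rate (Theorem 1). Second, when the cluster errors stay coupled, we show that this comparator is as good as any encoder that sees all the phases and uses the same channel (Theorem 2 and Corollary 1). Third, for strongly connected linear networks, we obtain the optimal rate and the exact error floor under Gaussian measurement noise (Theorem 3).

**Notation.** The Euclidean norm is $|\cdot|$, the matrix units are $E_{ij}$, and $a^+=\max(a,0)$. The group $GL^+(d)$ consists of the matrices with positive determinant. Information is measured in nats.

## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

Consider
$$\dot\theta_i=\omega_i+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i).\tag{1}$$
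The weights are nonnegative, $w_{ii}=0$, and $w_{ij}>0$ if and only if $w_{ji}>0$. They need not be symmetric. The nodes are partitioned into connected clusters $\mathcal P_1,\dots,\mathcal P_r$ of sizes $n_k\ge2$. Let $\mathcal M$ be the manifold on which the phases agree within each cluster. We use the invariance assumption of [1].

**Assumption 1.** All nodes of $\mathcal P_k$ have the same frequency $\Omega_k$. For $l\ne k$, the sum $W_{kl}=\sum_{j\in\mathcal P_l}w_{ij}$ is the same for all $i\in\mathcal P_k$.

As in [1], $v_{ij}$ can be nonzero only on existing intra-cluster edges, and $w_{ij}+v_{ij}$ may take either sign.

Choose a root $o_k$ in each cluster. Put $m_k=n_k-1$, $m=n-r$, and
$$\psi_k=\theta_{o_k},\qquad x^{(k)}=(\theta_i-\theta_{o_k})_{i\in\mathcal P_k\setminus\{o_k\}},\qquad \|x\|=\max_k|x^{(k)}|.$$
Then $\mathcal M=\{x=0\}$. On $\mathcal M$, for every input,
$$\dot\psi_k=F_k(\psi):=\Omega_k+\sum_{l\ne k}W_{kl}\sin(\psi_l-\psi_k).\tag{2}$$
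Let $\varphi_t$ be the flow of (2).

Fix a nonempty compact set $\mathcal K\subseteq\mathbb T^r$ with $\varphi_t(\mathcal K)\subseteq\operatorname{int}\mathcal K$ for all $t>0$. The choice $\mathcal K=\mathbb T^r$ gives stability uniformly in the inter-cluster phases, as in [1]. A smaller $\mathcal K$ selects a neighborhood of an attractor. Let $\mathcal I$ be the set of invariant probability measures of (2) supported in $\mathcal K$.

### B. Closed-Loop Vibrational Control

Fix a node $p\ne o_1$ of $\mathcal P_1$. At the times $j\tau$, $j\ge1$, a *comparator* forms the bit
$$S_j=\operatorname{sign}\sin\big(\theta_p(j\tau)-\theta_{o_1}(j\tau)\big),$$
with $\operatorname{sign}0=1$. The controller receives the output $Y_j$ of a memoryless channel $Q(y\mid S_j)$ with finitely many output symbols. Let $C$ be the Shannon capacity of this channel, and put $R=C/\tau$.

A *controller* chooses a bounded input on $[j\tau,(j+1)\tau)$ as a measurable function of $Y_1,\dots,Y_j$ and an independent random seed. The inputs have zero mean: there is a constant $c_0$ with $|\int_0^tv_{ij}|\le c_0$ for all times, edges, seeds, and output sequences.

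**Definition 1.** A rate $\lambda>0$ is *achievable* if some controller has the following property. For every $\eta>0$ there are $K,\delta>0$ such that, whenever $\psi(0)\in\mathcal K$ and $\|x(0)\|\le\delta$,
$$\Pr\big(\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|\ \text{ for all }t\ge0\big)\ge1-\eta .$$
We call $\mathcal M$ *stabilizable* if some rate is achievable.

## III. Preliminary

### A. Incremental Dynamics

For distinct $i,j\in\mathcal P_k$, the matrix $e_i(e_j-e_i)^\top$ induces a linear map on $\mathbb R^{\mathcal P_k}/\mathbb R\mathbf 1$, a space with coordinates $x^{(k)}$. Extend this map by zero on the other blocks and call it $G_{ij}\in\mathbb R^{m\times m}$. Its trace is $-1$.

Write $G(v)=\sum v_{ij}G_{ij}$ and $\kappa_{kl}=\cos(\psi_l-\psi_k)$. Expanding (1) at $x=0$ gives
$$\dot x=\big(A(\psi)+G(v)\big)x+O(\|x\|^2),\qquad \dot\psi=F(\psi)+O(\|x\|),$$
where
$$A_{kk}=J_k-\sum_{l\ne k}W_{kl}\kappa_{kl}\,I,\qquad A_{kl}=\kappa_{kl}N_{kl}\quad(l\neq k).$$
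The constant matrix $J_k$ is block $k$ of $\sum_{i,j\in\mathcal P_k}w_{ij}G_{ij}$. The entries of $N_{kl}$ are $w_{ij}-w_{o_kj}$, for non-root nodes $i\in\mathcal P_k$ and $j\in\mathcal P_l$. With $D_k=\sum_{i,j\in\mathcal P_k}w_{ij}$,
$$\operatorname{tr}A_{kk}(\psi)=-D_k-m_k\sum_{l\ne k}W_{kl}\kappa_{kl}.\tag{3}$$

Let $\Phi^v(t,\psi)$ be the transition matrix of $\dot x=(A(\varphi_t\psi)+G(v(t)))x$. On a bounded time interval and for inputs with a common bound, Gronwall's inequality gives, uniformly in $\psi(0)$,
$$x(t)=\Phi^v(t,\psi(0))x(0)+O(\|x(0)\|^2),\qquad \psi(t)=\varphi_t\psi(0)+O(\|x(0)\|).\tag{4}$$

### B. Links Between Clusters

Call $(k,l)$ a *link* if $N_{kl}\ne0$. Equivalently, the rows of $(w_{ij})_{i\in\mathcal P_k,j\in\mathcal P_l}$ are not all equal.

**Assumption 2.** (i) If $(k,l)$ is a link, so is $(l,k)$. (ii) We have $n_1\ge3$, and $\max(n_k,n_l)\ge3$ for every link $(k,l)$.

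Condition (i) holds if the weights are symmetric, and also if no two clusters are joined all-to-all. Indeed, suppose a nonzero weight block has equal rows. Assumption 1 for the reverse block makes every column nonzero, so all entries are positive. If the weights are symmetric, it also makes all entries equal.

Let $\Gamma(\psi)$ be the graph on $\{1,\dots,r\}$ formed by the links with $\kappa_{kl}(\psi)\ne0$. Let $\mathcal S_k(\psi)$ be the connected component of $k$ in this graph.

## IV. Closed-Loop Vibrational Stabilization: General Results

Define
$$\rho_k(\psi)=\frac{R\,\mathbf 1[1\in\mathcal S_k(\psi)]-\sum_{l\in\mathcal S_k(\psi)}\operatorname{tr}A_{ll}(\psi)}{\sum_{l\in\mathcal S_k(\psi)}m_l},\qquad \lambda^*=\min_k\,\inf_{\mu\in\mathcal I}\int\rho_k\,d\mu .\tag{5}$$
In words, each component pools its natural contraction, adds $R$ if it contains the sensor, and shares the total equally among its error coordinates.

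**Theorem 1 (Optimal rate with one comparator).** Under Assumptions 1 and 2, every $\lambda\in(0,\lambda^*)$ is achievable, and no $\lambda>\lambda^*$ is. In particular, $\mathcal M$ is stabilizable if and only if $\lambda^*>0$. Each rate below $\lambda^*$ is achieved with finitely many waveforms, each of zero mean over a single sampling interval.

To compare the comparator with other sensors, put
$$h=\max_{\mu\in\mathcal I}\int\operatorname{tr}A\,d\mu .$$

**Theorem 2 (Limit for all sensors).** Let Assumption 1 hold. Allow the channel input $S_j$ to be any measurable function of the past trajectory of all $n$ phases, the earlier outputs, and the seed. Then every achievable rate is at most $(R-h)/(n-r)$.

**Corollary 1 (Data-rate theorem).** Let Assumptions 1 and 2 hold. Suppose that the links connect all clusters, and that no solution of (2) starting in $\mathcal K$ has $\kappa_{kl}\equiv0$ for a link $(k,l)$. Then
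$$\lambda^*=\frac{C/\tau-h}{n-r}.\tag{6}$$
Thus $\mathcal M$ is stabilizable exactly when $C/\tau>h$, and no sensor using the same channel improves the optimal rate.

*Proof.* Solutions of (2) are analytic in time. Hence, for each link, $\kappa_{kl}$ has isolated zeros along every solution starting in $\mathcal K$. By invariance and Fubini's theorem, $\mu\{\kappa_{kl}=0\}=0$ for all $\mu\in\mathcal I$. So $\Gamma(\psi)$ is connected $\mu$-almost everywhere, and (5) reduces to (6). Now apply Theorems 1 and 2. ∎

At $C=0$, the condition is a trace criterion of the type in [4]. For $C>0$, the bound does not depend on the entropy of (2), on the position of the compared pair, or on how weak the links are.

## V. Design of Closed-Loop Vibrational Control

### A. Sharing Contraction Among Clusters

A *pulse* on $[0,T]$ is a piecewise constant input whose integral vanishes on every edge. A matrix function on $\mathbb T^r$ is *$T$-reachable* if it is a uniform limit of matrices $\Phi^v(T,\cdot)$ with $v$ a pulse. The pulse is not allowed to depend on $\psi$.

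For continuous $B:\mathbb T^r\to\mathbb R^{m\times m}$, let $\Phi_B(t,\psi)$ be the transition matrix of $\dot x=B(\varphi_t\psi)x$. Call $B$ *realizable* if $\Phi_B(T,\cdot)$ is $T$-reachable for every $T>0$. Realizable matrices play the role of the functioning networks of [1].

Let $\mathcal H$ be the group of block-diagonal matrices with blocks in $GL^+(m_k)$. Let $\mathcal H_1$ be its subgroup with blocks in $SL(m_k)$.

**Lemma 1.** The set $\mathcal R$ of realizable matrices is closed, convex, and contains $A$. For $B\in\mathcal R$:

(a) $g\Phi_B(T,\cdot)$ is $T$-reachable for all $g\in\mathcal H_1$ and $T>0$;

(b) $g^{-1}Bg\in\mathcal R$ for all $g\in\mathcal H$;

(c) $B+X\in\mathcal R$ for every constant block-diagonal $X$ with traceless blocks.

The key step is the next lemma. Put $b_1=R/m_1$ and $b_k=0$ for $k\ge2$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\lambda<\lambda^*$. There are continuous functions $f_k$ and a time $T_0$ such that
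$$B=\operatorname{blkdiag}\big((f_k+b_k)I_{m_k}\big)$$
is realizable and
$$\int_0^Tf_k(\varphi_t\psi)\,dt\le-\lambda T\qquad\text{for all }k,\ \psi\in\mathcal K,\ T\ge T_0 .$$

Under $B$, all unsensed clusters contract at the desired rate. The entire deficit is moved into the sensed cluster, where it appears as a constant extra expansion $b_1$. Moreover, the *direction* of $x^{(1)}$ is frozen, whatever the inter-cluster phases do.

### B. Locating the Error with One Comparator

By Lemma 1(a), vibrations can rotate $x^{(1)}$ before each reading. A fixed comparator can therefore test the sign of any linear functional of the frozen direction.

**Lemma 3.** Let $d\ge2$, and let $0<C'<C$ or $C'=0$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$. For each $L$ there is a deterministic adaptive strategy that chooses unit vectors $u_1,\dots,u_{L-1}$, observes $\operatorname{sign}(u_j^\top\xi)$ through the channel, and returns a unit vector $\hat u$ such that
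$$\Pr\Big(|\xi-(\hat u^\top\xi)\hat u|\le e^{-C'L/(d-1)}\Big)\to1\qquad(L\to\infty).$$

The scalar version of this lemma is known [18]–[20]. Appendix C gives a short proof of the form we need.

### C. The Control Cycle

Put $d=m_1$. A cycle lasts $L$ sampling intervals, and the matrix $B$ of Lemma 2 is realized throughout it. During the first $L-1$ intervals, the controller locates the direction of $x^{(1)}$. During the last, it applies
$$Z_u=e^{-\gamma}uu^\top+e^{\gamma/(d-1)}(I-uu^\top),\qquad \gamma=C'L/d,\tag{7}$$
with $u$ the estimated direction.

The matrix $Z_u$ has determinant one, so a zero-mean pulse can produce it. Yet it shrinks the actual error by about $e^{-C'L/d}$. For $C'$ close to $C$, this almost cancels the extra expansion $e^{b_1L\tau}=e^{CL/d}$. Appendix D carries out the estimates for the nonlinear network.

**Remark 1.** The proof tolerates $L^1$-small changes of the waveforms, so the pulses can be replaced by zero-mean trigonometric polynomials. It also uses only readings with $|\theta_p-\theta_{o_1}|$ at least a fixed fraction of the error at the start of the cycle. Hence, if the comparator is unreliable below a resolution $\sigma$, the decay estimate holds until the error first falls below a constant times $\sigma$.

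### D. Linear Systems

Now consider the linear network
$$\dot x=(A+V(t))x,\qquad x\in\mathbb R^n,\quad n\ge2.\tag{8}$$
Here $A$ is constant, and $V$ is supported on the nonzero off-diagonal entries of $A$. Only node 1 is measured. Controllers and achievable rates are defined as before.

**Theorem 3.** Suppose that the directed graph of $A$ is strongly connected.

(i) With the comparator $S_j=\operatorname{sign}x_1(j\tau)$, every positive rate below $(R-\operatorname{tr}A)/n$ is achievable, from all initial states. No rate above this number is achievable with any sensor using the same channel.

(ii) Suppose instead that $Y_j=x_1(j\tau)+\sigma z_j$, where $\sigma>0$ and the $z_j$ are independent standard Gaussians. Let $x(0)$ be independent of them, with a known nondegenerate Gaussian law. Then
$$\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \mathbb E|x(t)|^2=\sigma^2\big(e^{2\tau\operatorname{tr}A}-1\big)^+ .\tag{9}$$

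The cost in (9) includes all nodes and the times between samples. The controllers constructed for (ii) have no uniform amplitude bound.

## VI. Examples

**Two clusters.** Take two linked clusters satisfying Assumptions 1 and 2, and let $\mathcal K=\mathbb T^2$. The phase difference obeys $\dot y=\Delta-W\sin y$, where $\Delta=\Omega_2-\Omega_1$ and $W=W_{12}+W_{21}$.

If $|\Delta|<W$, the ergodic measures of this equation sit at the two equilibria. If $|\Delta|>W$, then $\cos y$ has zero time average, being a multiple of the derivative of $\ln|\Delta-W\sin y|$. So for $|\Delta|\ne W$, formula (6) holds with
$$h=-D_1-D_2+(m_1W_{12}+m_2W_{21})\sqrt{(1-\Delta^2/W^2)^+}.$$

**An attracting pattern that needs feedback.** Take three clusters of sizes $51,3,3$, with $D_1+D_2+D_3=1$. Split $\mathcal P_1$ into three groups of 17 nodes. Join each group to its own node of $\mathcal P_2$ and its own node of $\mathcal P_3$, and join $\mathcal P_2$ to $\mathcal P_3$ by a matching. Give the edges within each block equal weights, so that
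$$W_{12}=4,\qquad W_{23}=W_{31}=20,\qquad W_{13}=W_{21}=W_{32}=2 .$$
Choose the frequencies so that $\psi^*=(0,2\pi/3,\pi/3)$ is an equilibrium of (2). The Jacobian there is
$$-\begin{pmatrix}-1&2&-1\\1&9&-10\\-10&-1&11\end{pmatrix},$$
with characteristic polynomial $s(s^2+19s+57)$. The locked state therefore attracts within $\mathcal M$, modulo a common rotation. Let $\mathcal K$ be a small trapping neighborhood of it.

By (3), $h=-1+50-18-22=9$. Hence no open-loop zero-mean vibration of the intra-cluster edges exponentially stabilizes this pattern. A comparator that errs with probability $0.1$ has $C\approx0.368$. It stabilizes all 57 oscillators exactly when it is read more than $9/C\approx24.45$ times per unit time.

## VII. Discussion

Under the stated assumptions, the closed-loop question of [1] has an exact answer. When the cluster errors stay coupled, stabilization is possible precisely when the capacity per unit time exceeds the worst-case mean trace. The vibrations do the encoding: they turn the error toward the sensor, and they carry the benefit of each reading to clusters that are never measured.

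The Kuramoto result is local, and it holds in probability rather than in mean square. It assumes a known model and puts no limit on amplitudes or switching speeds. We have not determined the optimal rate for one-way links or for links between two-node clusters. The Gaussian error floor is proved only for linear networks.

## Appendix

We use the Rashevsky–Chow theorem [22]. If smooth vector fields and their brackets span every tangent space of a connected manifold, then any two points can be joined by finitely many forward or backward integral curves of these fields.

### A. Proof of Lemma 1

The zero input shows that $A\in\mathcal R$. Concatenating pulses multiplies reachable matrices, with the second factor evaluated at the shifted point $\varphi_t\psi$. Uniform limits of $T$-reachable matrices are $T$-reachable. Gronwall's inequality then shows that $\mathcal R$ is closed.

For $B_1,B_2\in\mathcal R$ and $\alpha\in(0,1)$, alternate between them for times $\alpha T/N$ and $(1-\alpha)T/N$. As $N\to\infty$, the transition matrix converges uniformly to that of $\alpha B_1+(1-\alpha)B_2$. So $\mathcal R$ is convex.

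For distinct nodes $i,j,l$ in one cluster,
$$[G_{ij},G_{jl}]=G_{il}-G_{ij}.$$
Since clusters are connected, the Lie algebra generated by the edge matrices contains $G_{il}$ for all pairs in a cluster. The matrices $e_i(e_l-e_i)^\top$ span all matrices with zero row sums, and these induce all linear maps of the quotient. The Lie algebra is thus $\bigoplus_k\mathfrak{gl}(m_k)$.

Consequently every $g\in\mathcal H$ is the transition matrix of $\dot x=G(u(t))x$ for a piecewise constant input $u$ on $[0,1]$. The input $-u(1-t)$ produces $g^{-1}$ and has the opposite integrals. Every element of $\mathcal H_1$ is a product of commutators in $\mathcal H$, so it is produced by a pulse. With the drift present, the compressed input $\varepsilon^{-1}u(t/\varepsilon)$ on $[0,\varepsilon]$ has a transition matrix that tends to $g$, uniformly in $\psi$, as $\varepsilon\to0$.

For (a), realize $B$ on $[0,T-\varepsilon]$ and then apply the compressed pulse for $g$.

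For (b), apply the compressed input for $g$, realize $B$ on $[\varepsilon,T-\varepsilon]$, and apply the reversed input. The whole input is a pulse, and the limit is $g^{-1}\Phi_B(T,\cdot)g$.

For (c), concatenate $N$ factors $e^{XT/N}\Phi_B(T/N,\cdot)$, which are reachable by (a), and let $N\to\infty$. ∎

### B. Proof of Lemma 2

*Step 1: off-diagonal blocks can be changed freely.* Let
$$\mathcal C=\{X:\ \mathcal R+tX\subseteq\mathcal R\ \text{ for all }t\ge0\}.$$
This is a closed convex cone, invariant under conjugation by $\mathcal H$. If $B_s\in\mathcal R$ and $B_s/s\to X$ as $s\to\infty$, then $X\in\mathcal C$. Indeed, $(1-t/s)B+(t/s)B_s\to B+tX$ for every $B\in\mathcal R$.

Fix a link $(k,l)$. Let $g_s$ equal $s^{-1/2}I$ on block $k$, $s^{1/2}I$ on block $l$, and $I$ elsewhere. Then $s^{-1}g_s^{-1}Ag_s$ tends to the matrix whose only nonzero block is $\kappa_{kl}N_{kl}$.

Consider the constant matrices $X$ supported in block $(k,l)$ with $\kappa_{kl}X\in\mathcal C$. They form a closed convex cone that contains $N_{kl}\neq0$. This cone is invariant under left multiplication by $GL^+(m_k)$ and right multiplication by $GL^+(m_l)$. Letting the left factor tend to a suitable rank-one projection shows that it contains a rank-one matrix. Since $\max(m_k,m_l)\ge2$, the two groups act transitively on rank-one matrices. The cone therefore contains every matrix supported in block $(k,l)$.

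Call a continuous $f=(f_1,\dots,f_r)$ *feasible* if $B_f=\operatorname{blkdiag}((f_k+b_k)I)$ is realizable. Feasible functions form a convex set. We can subtract from $A$ its off-diagonal blocks, by what was just shown, and the traceless parts of the $J_k$, by Lemma 1(c). Hence
$$f^0_k=\operatorname{tr}A_{kk}/m_k-b_k$$
is feasible.

*Step 2: linked clusters can average their rates.* Let $f$ be feasible, and let $(k,l)$ be a link, labeled so that $m_k\ge2$. Choose coordinates $i\ne i'$ in block $k$ and $j$ in block $l$. By Step 1 and reciprocity, both
$$X(\psi)=\kappa_{kl}(\psi)(E_{ij}-E_{ji})$$
and $-X$ belong to $\mathcal C$.

Given $B\in\mathcal R$, realize $B+X/\varepsilon$, then $B$, then $B-X/\varepsilon$, for times $\varepsilon$, $T-2\varepsilon$, and $\varepsilon$. Letting $\varepsilon\to0$ shows that
$$e^{-X(\varphi_T\psi)}\,\Phi_B(T,\psi)\,e^{X(\psi)}$$
is $T$-reachable. Let $\dot X$ be the derivative of $X$ along (2), which commutes with $X$. The displayed matrix is then the transition matrix of $e^{-X}Be^X-\dot X$. Averaging with the same construction for $-X$ cancels $\dot X$ and gives
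$$\tilde B=\tfrac12\big(e^{-X}Be^X+e^XBe^{-X}\big)\in\mathcal R .$$

Apply this to $B=B_f+(b_l-b_k)(E_{ii}-E_{i'i'})$, which is realizable by Lemma 1(c). Its diagonal entries at $i$ and $j$ are $f_k+b_l$ and $f_l+b_l$. Put $\chi=\sin^2(\kappa_{kl})$. Then $\tilde B$ is the diagonal matrix obtained from $B$ by adding $\chi(f_l-f_k)$ at $i$ and subtracting it at $j$.

Now average the conjugates of $\tilde B$ over $\prod_kSO(m_k)$. This stays in $\mathcal R$ and replaces each block by the scalar matrix with the same trace. Thus feasibility is preserved by the update
$$f_k\leftarrow f_k+\frac{\chi}{m_k}(f_l-f_k),\qquad f_l\leftarrow f_l+\frac{\chi}{m_l}(f_k-f_l).\tag{10}$$

*Step 3: iteration.* Let $\mathcal T$ be the average of the maps (10) over all links, or the identity if there are none. It preserves feasibility.

Since $|\kappa_{kl}|\le1$, we have $\chi<1$, and $\chi>0$ exactly when $\kappa_{kl}\ne0$. For fixed $\psi$, therefore, $\mathcal T$ is a stochastic matrix with positive diagonal and graph $\Gamma(\psi)$, reversible with respect to the weights $m_k$. So the functions $\mathcal T^Nf^0$ are uniformly bounded. They converge pointwise to the $m_k$-weighted mean of $f^0$ over each component. By (5),
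$$(\mathcal T^Nf^0)_k(\psi)\to-\rho_k(\psi).$$

*Step 4: uniformity.* Let $\mathcal N$ be the set of tuples $\nu=(\nu_1,\dots,\nu_r)$ of nonnegative invariant measures on $\mathcal K$ with total mass one. It is convex and weak-* compact. Put $\langle f,\nu\rangle=\sum_k\int f_k\,d\nu_k$.

By dominated convergence, $\inf_f\langle f,\nu\rangle\le-\lambda^*$ for every $\nu\in\mathcal N$, where $f$ ranges over feasible functions. The pairing is bilinear and separately continuous, both sets are convex, and $\mathcal N$ is compact. The minimax theorem [23] therefore gives
$$\inf_f\max_\nu\langle f,\nu\rangle=\max_\nu\inf_f\langle f,\nu\rangle\le-\lambda^* .$$
So some feasible $f$ satisfies $\int f_k\,d\mu<-\lambda$ for all $k$ and all $\mu\in\mathcal I$.

If the integral bound in the lemma failed for arbitrarily large $T$, a limit of the corresponding empirical measures would be some $\mu\in\mathcal I$ with $\int f_k\,d\mu\ge-\lambda$ for some $k$. This is a contradiction. ∎

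### C. Proof of Lemma 3

The case $C'=0$ is trivial, so let $C>0$. The two output laws of the channel then differ. Repeating a question $N$ times determines its answer with error probability exponentially small in $N$.

First let $a$ be uniform on $[0,1]$, and ask $N$ questions of the form "is $a\ge s$?". Let $\pi$ be a capacity-achieving input law, and let $\bar Q$ be its output law. Choose each threshold as the posterior quantile that gives the true answer the conditional law $\pi$. The pairs $(S_j,Y_j)$ are then independent and identically distributed. By Bayes' rule and the law of large numbers, the posterior density at the true point is
$$\prod_{j=1}^N\frac{Q(Y_j\mid S_j)}{\bar Q(Y_j)}=e^{(C+o(1))N}$$
in probability.

This density is constant on each of the at most $N+1$ intervals cut out by the thresholds. Hence the interval containing $a$ has length at most $e^{-(C-o(1))N}$. Find that interval by binary search, repeating each question $\lceil\sqrt N\rceil$ times. This takes $o(N)$ further questions and succeeds with probability tending to one.

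In dimension $d$, spend $\lceil\sqrt L\rceil$ questions on $\operatorname{sign}\xi_1$. With probability tending to one, we then act as if this sign were known. Each angle $a_i=\arctan(\xi_i/\xi_1)$, $2\le i\le d$, is uniform on $(-\pi/2,\pi/2)$. The question "is $a_i\ge s$?" is asked by the vector
$$u=\operatorname{sign}(\xi_1)\,(e_i\cos s-e_1\sin s).$$
Run a separate scalar search for each angle, with $N=(1-o(1))L/(d-1)$.

With probability tending to one, all searches succeed and $|\xi_1|\ge1/L$. Then $\xi/\xi_1$ is known to within $O(L^2)e^{-(C-o(1))L/(d-1)}$. Normalizing this estimate gives $\hat u$. ∎

### D. Proof of Theorem 1: Achievability

Fix $0<\lambda<\lambda_1<\lambda_2<\lambda^*$. Take $B$, $f$, and $T_0$ from Lemma 2 for the rate $\lambda_2$. Put $d=m_1\ge2$, and choose $C'$ as in Lemma 3 with $(C-C')/(d\tau)\le\lambda_2-\lambda_1$.

Choose $\alpha\in(0,1/2)$ with $2\alpha(\lambda_1+R)<\lambda_1-\lambda$. Then choose $L$ so large that $T=L\tau\ge T_0$, the strategy of Lemma 3 fails with probability at most $\alpha$, and
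$$\ln2-\lambda_1T+2\alpha(\lambda_1+R)T<-\lambda T.\tag{11}$$

*An ideal cycle.* Draw $U$ from the Haar measure on $SO(d)$. Let $e_p$ be the coordinate vector of the sensed node. When the strategy asks for $u_j$, choose $O_j\in SO(d)$ with $O_j^\top e_p=Uu_j$. Put $O_0=I$, and define
$$g_j=O_jO_{j-1}^{-1}\quad(1\le j<L),\qquad g_L=Z_{U\hat u}\,O_{L-1}^{-1},$$
extended by the identity on the other blocks. Each $g_j$ lies in $\mathcal H_1$ and depends only on $U$ and $Y_1,\dots,Y_{j-1}$.

In the ideal cycle, the $j$th interval multiplies $x$ by $g_j\Phi_B(\tau,\varphi_{(j-1)\tau}\psi(0))$. The blocks of $B$ are scalar. So for $j<L$, the vector $x^{(1)}(j\tau)$ is a positive multiple of $O_jx^{(1)}(0)$, and the comparator returns $\operatorname{sign}(u_j^\top U^\top x^{(1)}(0))$. If $x^{(1)}(0)\neq0$, then $\xi=U^\top x^{(1)}(0)/|x^{(1)}(0)|$ is uniform on the sphere, so Lemma 3 applies.

At the end of the cycle,
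$$|x^{(k)}(T)|\le e^{-\lambda_2T}|x^{(k)}(0)|\quad(k\ge2),\qquad |x^{(1)}(T)|\le e^{-\lambda_2T+CL/d}\,|Z_{U\hat u}x^{(1)}(0)|.$$
If the strategy succeeds, (7) gives $|Z_{U\hat u}x^{(1)}(0)|\le\sqrt2e^{-\gamma}|x^{(1)}(0)|$. Hence
$$\|x(T)\|\le\sqrt2\,e^{-\lambda_1T}\|x(0)\|.\tag{12}$$
For arbitrary outputs, $|x^{(1)}(T)|\le e^{(R-\lambda_2)T}|x^{(1)}(0)|$, because $1/d+1/(d(d-1))\le1$. In particular, (12) holds for all outputs when $|x^{(1)}(0)|\le e^{-RT}\|x(0)\|$.

*The actual cycle.* The matrices $g_j$ range over a compact subset of $\mathcal H_1$. By Lemma 1(a), a finite library of pulses on $[0,\tau]$ approximates all the ideal steps to any prescribed accuracy, uniformly in $\psi$. The controller uses these pulses.

Given $\varepsilon>0$, choose first the library and then, by (4), constants $\delta_0>0$ and $K_0$. We can arrange the following for all $\|x(0)\|\le\delta_0$, all $\psi(0)\in\mathcal K$, all $U$, and every fixed output sequence:

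- The actual and ideal states differ by at most $\varepsilon\|x(0)\|$ at the sampling times.
- On $[0,T]$ we have $\|x(t)\|\le K_0\|x(0)\|<\pi$.
- $\psi(T)\in\mathcal K$. This uses that $\varphi_T(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$.

It remains to compare the readings when $|x^{(1)}(0)|>e^{-RT}\|x(0)\|$. The strategy has finitely many possible question vectors $u$. So there is $\zeta>0$ such that, with probability at least $1-\alpha$, all of them satisfy $|u^\top\xi|>\zeta$. On this event, each ideal sensed coordinate has modulus at least
$$\zeta\,e^{-T(R+\max|f_1+b_1|)}\,\|x(0)\| .$$
Take $\varepsilon$ smaller than this coefficient and smaller than $(2-\sqrt2)e^{-\lambda_1T}$. Run the actual and ideal cycles with the same $U$ and the same channel noise. By induction on $j$, they have the same first $L-1$ readings and outputs.

Therefore, from every state with $\|x(0)\|\le\delta_0$ and $\psi(0)\in\mathcal K$,
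$$\|x(T)\|\le2e^{-\lambda_1T}\|x(0)\|\quad\text{with probability at least }1-2\alpha,$$
and $\|x(T)\|\le2e^{RT}\|x(0)\|$ always.

*Repeating the cycle.* Use a fresh $U$ in each cycle, and let $x(0)\ne0$. As long as cycles start in the $\delta_0$-ball, the process $\ln(e^{\lambda NT}\|x(NT)\|/\|x(0)\|)$ is stochastically dominated by a random walk. Its steps are
$$\ln2+(\lambda-\lambda_1)T\quad\text{and}\quad\ln2+(\lambda+R)T,$$
with probabilities $1-2\alpha$ and $2\alpha$.

By (11), the walk has negative drift, so its supremum is finite almost surely. Choose $M\ge0$ such that the supremum exceeds $M$ with probability at most $\eta$. Definition 1 then holds with $\delta=\delta_0e^{-M}$ and $K=K_0e^{M+\lambda T}$. The running integrals of the inputs are bounded because the library consists of finitely many pulses. ∎

### E. Proof of Theorem 2 and of the Converse in Theorem 1

Let $\lambda$ be achievable. Fix $\eta\in(0,1)$, the corresponding $K$ and $\delta$, a point $\psi(0)=\psi_0\in\mathcal K$, and $T=N\tau$.

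Let $\mathcal S$ be a set of clusters such that $A(\varphi_t\psi_0)$ is block diagonal with respect to $\mathcal S$ and its complement for all $t$. The set of all clusters always qualifies. Write $A_{\mathcal S}$ for the corresponding block and $m_{\mathcal S}$ for its size.

Take $x(0)=\varepsilon\xi$, where $\varepsilon\le\delta$ and $\xi$ is uniform on $\{\|\xi\|\le1\}$. The blocks of $\xi$ are independent. The seed $\Xi$ and the output word $y=(y_1,\dots,y_N)$ determine the input on $[0,T]$. Let $\Phi_y$ be the transition matrix of the linearization under this input. Let $\mathcal E_\varepsilon$ be the set of triples $(\xi,\Xi,y)$ for which this input gives $\|x(T)\|\le Ke^{-\lambda T}\varepsilon$. In closed loop, $\Pr(\mathcal E_\varepsilon)\ge1-\eta$.

By Liouville's formula and the zero-mean condition, the $\mathcal S$-block of $\Phi_y(T)$ has determinant at least $\exp(\int_0^T\operatorname{tr}A_{\mathcal S}\,dt-n^2c_0)$. So for each $(\Xi,y)$, the fraction of vectors $\xi_{\mathcal S}$ that this block maps into the ball of radius $Ke^{-\lambda T}$ is at most
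$$\beta=K^{m_{\mathcal S}}e^{n^2c_0}\exp\Big(-m_{\mathcal S}\lambda T-\int_0^T\operatorname{tr}A_{\mathcal S}(\varphi_t\psi_0)\,dt\Big).$$

*Any sensor.* Let $q_\varepsilon$ be the probability of $\mathcal E_\varepsilon$ under the product of the marginal laws of $\xi$ and $(\Xi,Y_1,\dots,Y_N)$. There are only finitely many words $y$. Hence (4) and Fatou's lemma give $\limsup_{\varepsilon\to0}q_\varepsilon\le\beta$.

By the chain rule and memorylessness, $I(\xi;\Xi,Y_1,\dots,Y_N)\le NC=RT$. The data-processing inequality, applied to the indicator of $\mathcal E_\varepsilon$, gives
$$(1-\eta)\ln(1/q_\varepsilon)\le RT+\ln2 .$$
Let $\varepsilon\to0$, then $N\to\infty$, and then $\eta\to0$. We obtain
$$\liminf_{N\to\infty}\frac1T\int_0^T\big(R-\operatorname{tr}A_{\mathcal S}(\varphi_t\psi_0)\big)\,dt\ \ge\ m_{\mathcal S}\lambda .\tag{13}$$
Take $\mathcal S$ to be all clusters and integrate over $\psi_0$ with respect to $\mu\in\mathcal I$. Invariance and Fatou's lemma give $R-\int\operatorname{tr}A\,d\mu\ge m\lambda$. This proves Theorem 2.

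*The comparator, when $1\notin\mathcal S$.* For each seed and almost every $\xi$, the finitely many numbers $e_p^\top\Phi_y(j\tau)\xi$ are all nonzero. By (4), for all small $\varepsilon$, the conditional probability of the word $y$ given $(\xi,\Xi)$ is then
$$\prod_{j=1}^NQ\big(y_j\mid\operatorname{sign}\,e_p^\top\Phi_y(j\tau)\xi\big).$$
This expression does not involve $\xi_{\mathcal S}$. Apply Fatou's lemma, integrate over $\xi_{\mathcal S}$, and then sum over $y$. This gives $1-\eta\le\beta$. Thus (13) holds with $R$ replaced by $0$.

*Conclusion.* By analyticity, along the orbit of $\psi_0$ each $\kappa_{kl}$ either vanishes identically or has isolated zeros. So $\mathcal S_k(\varphi_t\psi_0)$ equals a fixed set $\mathcal S$ outside a discrete set of times. By reciprocity, this set has the block-diagonal property required above. The two cases together give
$$\liminf_{N\to\infty}\frac1T\int_0^T\rho_k(\varphi_t\psi_0)\,dt\ge\lambda .$$
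Integrating over $\mu\in\mathcal I$ yields $\int\rho_k\,d\mu\ge\lambda$ for every $k$. Hence $\lambda\le\lambda^*$. ∎

### F. Proof of Theorem 3

*Part (i).* By strong connectivity, the matrices $E_{ij}$ on the edges generate $\mathfrak{sl}(n)$. So Lemma 1 holds with one block and $\mathcal H=\mathcal H_1=SL(n)$. By part (c) of that lemma, $(\operatorname{tr}A/n)I$ is realizable.

Appendix D now applies with $d=n$, $b_1=R/n$, and $f_1=(\operatorname{tr}A-R)/n$. The system is linear, so no bound on $x(0)$ is needed. The converse is (13).

*Part (ii): the filter.* Given the seed and the past outputs, $x(t)$ is Gaussian, with mean $\hat x$ and covariance $\Pi$, say. Put
$$\Sigma=\Pi+\hat x\hat x^\top,\qquad q=\hat x^\top\Pi^{-1}\hat x .$$
Then $\mathbb E|x|^2=\mathbb E\operatorname{tr}\Sigma$ and $\det\Sigma=(1+q)\det\Pi$.

Between samples, $q$ is constant. Since $V$ has zero diagonal, $\det\Pi$ is multiplied by $e^{2t\operatorname{tr}A}$ over a time $t$. At a sample, completing the square gives
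$$\det\Pi\leftarrow\frac{\det\Pi}{1+\Pi_{11}/\sigma^2},\qquad q\leftarrow q+\frac{Y^2}{\sigma^2}-\frac{(Y-\hat x_1)^2}{\Pi_{11}+\sigma^2}.\tag{14}$$
The conditional mean of the increment of $q$ is therefore $\Sigma_{11}/\sigma^2$.

*Lower bound.* Suppose $\mathbb E|x(j\tau)|^2\le J$ for all $j>j_0$. Let $\pi_j$ be the value of $\Pi_{11}$ just before sample $j$, so that $\mathbb E\pi_j\le J$ for $j>j_0$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{tr}\Sigma\le N^2$ after sample $N$ for all large $N$. So $\ln\det\Pi\le O(\ln N)$ at that time, and (14) gives
$$\liminf_{N\to\infty}\frac1{N-j_0}\sum_{j_0<j\le N}\ln(1+\pi_j/\sigma^2)\ge2\tau\operatorname{tr}A .$$
Concavity of the logarithm and Fatou's lemma yield $J\ge\sigma^2(e^{2\tau\operatorname{tr}A}-1)$.

*Tracking a path.* Let $g:[0,\tau]\to GL^+(n)$ be continuous, with $g(0)=I$ and $\det g(t)=e^{t\operatorname{tr}A}$. We claim that $g$ can be uniformly approximated by transition matrices of (8) under pulses whose running integrals are below one in modulus.

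Append these integrals to the driftless system $\dot g=Vg$. The brackets of the resulting vector fields span $\mathfrak{sl}(n)\oplus0$, and the fields themselves supply the remaining directions. Apply the Rashevsky–Chow theorem in an arbitrarily small connected neighborhood of $(I,0)$. It shows that every element of $SL(n)$ close enough to $I$ is produced by a pulse whose whole trajectory stays in that neighborhood.

Now partition $[0,\tau]$ finely. At the start of each step $[t,t']$, produce
$$e^{-A(t'-t)}g(t')g(t)^{-1}\in SL(n)$$
by such a pulse, compressed to a negligible time, and then set $V=0$ until $t'$. This proves the claim.

*Upper bound.* Fix $s>s_0>\sigma^2(e^{2\tau\operatorname{tr}A}-1)^+$. At the start of interval $j$, let $\hat x_j$ and $\Sigma_j$ be the current conditional mean and second moment. Define
$$\Lambda_j=\operatorname{diag}(s,\beta_j,\dots,\beta_j),\qquad \det\Lambda_j=e^{2\tau\operatorname{tr}A}\det\Sigma_j .$$
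For $u=t/\tau\in[0,1]$, put
$$M(t)=c(t)\big((1-u)\Sigma_j+u\Lambda_j\big),$$
with the scalar $c(t)>0$ chosen so that $\det M(t)=e^{2t\operatorname{tr}A}\det\Sigma_j$. Then $c(0)=c(\tau)=1$, and $c(t)\le1$ by concavity of $\ln\det$.

Since $n\ge2$, there is a path $O(t)$ in $SO(n)$ with $O(0)=I$ and $e_1^\top O(\tau)\Sigma_j^{-1/2}\hat x_j=0$. The path
$$g(t)=M(t)^{1/2}O(t)\Sigma_j^{-1/2}$$
carries $\Sigma_j$ to $M(t)$. At its end, $\hat x_1=0$ and $\Pi_{11}=\Sigma_{11}=s$.

By the tracking claim, there is a pulse with running integrals below one such that, throughout the interval,
$$\operatorname{tr}\Sigma<(1-u)\operatorname{tr}\Sigma_j+u\operatorname{tr}\Lambda_j+\frac1{j+1},\tag{15}$$
and such that $s_0<\Pi_{11}\le\Sigma_{11}<s+1$ just before the next sample. These conditions are open in $L^1$. Choosing the first suitable pulse from a fixed countable dense family therefore defines a measurable controller.

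By (14) and the choice of $s_0$, the determinant of $\Pi$ at the sampling times is bounded by a deterministic sequence that decays geometrically. Meanwhile $\mathbb Eq$ grows at most linearly. So $\mathbb E\det\Sigma_j\to0$, and Jensen's inequality gives $\mathbb E\beta_j\to0$.

Taking expectations in (15) at $u=1$ gives $\mathbb E|x(j\tau)|^2\le s+o(1)$. Using (15) again for general $u$ gives $\limsup_{t\to\infty}\mathbb E|x(t)|^2\le s$. Since $s$ was any number above the right side of (9), the proof is complete. ∎
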